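# Age of Information for Discrete Time Multi-Server Queues with Long Vacations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age of information (AoI) measures how old the freshest update at a destination is. For a single server that goes on vacation whenever it runs out of packets, earlier work found that deterministic vacations give the smallest age. We show that this can be reversed when several servers share the queue. We study the first come first serve (FCFS) Ber/G/$c$ queue, with total load $\rho<1$ and light-tailed service, as the mean vacation $v$ tends to infinity. With geometric vacations, the average age is asymptotic to $v/c$. With deterministic vacations, it is asymptotic to $v/2$ for every $c$ and every initial staggering, because the queue locks the servers into a single group. We also find the order of the randomness needed to break this lock. For vacations uniform on $[(1-\sigma)v,(1+\sigma)v]$ with $\sigma\le 1/4$, the limiting ratio of age to $v$ is at least $(1-\sigma)/2$ when $\sigma c\le\rho/2$, and tends to zero as $\sigma c\to\infty$.

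## I. Introduction

Status updates are often carried by servers that sleep when they have nothing to send. A designer who wants fresher information can add servers, and can choose how they sleep. Freshness is commonly measured by the age of information (AoI) [1]. The benefit of parallel servers for age was studied in [2]–[4]. In [5], deterministic service was shown to be the best choice for some queues and the worst for others.

Age with server vacations was studied for a relay in [6]. In [7], Tripathi, Talak and Modiano derived the peak age of the discrete time Ber/G/1 queue with vacations, which is smallest for deterministic vacations of a given mean. They compared geometric, uniform and deterministic vacations numerically, and found that lighter tails also give a smaller average age. Exact expressions were later obtained for single buffer systems [8] and multi-source M/G/1 queues [9]. These works all have one server. The multi-server vacation queue goes back to [10], and its analysis has largely relied on exponential or phase type vacations [11].

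Periodic agents that share work tend to bunch. The instability of bus headways was identified in [12], and clustering of servers in polling systems was observed in [13]. The closest earlier work is that of Floyd and Jacobson [14]. Using simulation and an approximate Markov chain, they showed that routing timers synchronize unless they are given enough jitter. We are not aware of a proof of such synchronization for a queue with vacations, or of an analysis of its effect on age.

In this work, we analyze the three vacation laws of [7] when $c$ servers share one queue. We assume total load $\rho<1$ and light-tailed service, and let the mean vacation $v$ grow. We first show that geometric vacations give age $(1+o(1))v/c$, which is the best possible order. We then show that deterministic vacations give $(1+o(1))v/2$, the same as a single server. Thus, for $c\ge3$, determinacy loses by a factor $c/2$. Finally, we show that $v/c$ is the critical order of uniform jitter. Below this order the age stays near $v/2$, and far above it the age is a vanishing fraction of $v$.

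Our locking proof uses the instability of [12], merging of groups as in [15], and a comparison of exponential rates in the manner of [16]. The jitter result rests on an exponential maximum principle for the number of server returns.

## II. Age of Information

Time is divided into slots $t=1,2,\dots$. As in [7], packets are generated at the start of a slot and delivered at the end of one. The age $A(t)$ is $t$ minus the generation slot of the newest packet delivered before slot $t$. Until the first delivery, $A(t)=t$. The average age is
$$A^{\rm ave}\triangleq\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E[A(t)].$$

## III. Ber/G/$c$ Queue with Vacations

Consider $c$ servers sharing one FCFS line. Each slot brings a packet independently with probability $\lambda>0$. Service times are i.i.d. copies of a positive integer variable $S$. Throughout, we assume
$$\rho\triangleq\lambda\mathbb E[S]<1,\qquad \mathbb E[e^{\alpha S}]<\infty\ \text{ for some }\alpha>0. \tag{1}$$
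One server could therefore carry the load, and the others are there for freshness.

After any arrival in a slot, each server that has just finished a service or a vacation takes the first waiting packet. If none is left, it starts a vacation. Vacations are i.i.d. copies of a positive integer variable $V$, independent of the packets. A server *departs* when its vacation starts and *returns* when it ends.

The law of $V$ depends on an integer scale $v$. At slot $0$ the system is empty and all servers are on vacation, with arbitrary return times in $\{1,\dots,2v\}$. In limits as $v\to\infty$, we keep $c$, $\lambda$ and the law of $S$ fixed.

Let $Z_t$ be the work arriving in slot $t$, and $K(t)$ the number of servers working in it. The unfinished work at the end of the slot satisfies
$$W(t)=W(t-1)+Z_t-K(t).$$
Define $W^{\rm ave}$ in the same way as $A^{\rm ave}$.

A *rest epoch* is slot $0$, or a slot in which $K(t)=0$ and some server departs. At a rest epoch the system is empty, and its state is the vector of times until the servers return. A *cycle* runs from one rest epoch to the next. The slots of a cycle with $K(t)=0$ form its initial run, which ends at the first return.

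> **Theorem 1.** For every vacation law with finite mean,
> $$A^{\rm ave}\ge\frac{(1-\rho)^2\,\mathbb E[V]}{2c}.$$

*Proof:* Let $g_1,\dots,g_N$ be the lengths of the initial runs within the first $n$ slots. Work done cannot exceed work arrived, so $\mathbb E[\sum_i g_i]\ge(1-\rho)n$. Each run after the first begins with a departure, so the elementary renewal theorem gives $\mathbb E[N]\le cn/\mathbb E[V]+o(n)$.

Nothing is delivered during a run, so $\sum_{t\le n}A(t)\ge\frac12\sum_i g_i^2$. The result follows from $(\mathbb E[\sum_i g_i])^2\le\mathbb E[N]\,\mathbb E[\sum_i g_i^2]$. ∎

The next three lemmas are proved in Appendix A. The first shows that $A^{\rm ave}/v$ and $W^{\rm ave}/(\rho v)$ have the same upper and lower limits.

**Lemma 1.** For each $\delta\in(0,\rho)$ there is a constant $C_\delta$, independent of $c$ and $V$, such that
$$(\rho-\delta)A^{\rm ave}-C_\delta\le W^{\rm ave}\le(\rho+\delta)A^{\rm ave}+C_\delta .$$

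**Lemma 2.** Suppose $V\le2v$, and start from any rest epoch. Fix $t\ge0$, and let $\tau$ be the first rest epoch after $t$. For every $p\ge1$, the $p$th moments of $\tau-t$ and of $\max_{t\le s\le\tau}W(s)$ are at most $C_pv^p$. The constant depends only on $p$, $\lambda$ and the law of $S$.

We also use a continuous time *fluid model*. It is specified by first return times $x_1,\dots,x_c\ge0$, a list of positive vacation lengths with infinite sum for each server, and a piecewise constant input rate $r(t)\in(0,1)$. Unless stated otherwise, $r\equiv\rho$. With $k(t)$ servers awake, the work obeys
$$w(0)=0,\qquad w'(t)=r(t)-k(t).$$
A server departs at the first zero of $w$ at or after its return. Since $r<1$, the work rises only while all servers are on vacation, and each such period starts with $w=0$.

**Lemma 3.** Take a sequence of sample paths with $v\to\infty$, each starting at a rest epoch. Suppose that the return times and vacation lengths, divided by $v$, converge to the data of a fluid model. Suppose also that $v^{-1}\sum_{s\le vt}Z_s\to\int_0^t r$ locally uniformly. Then each departure time, divided by $v$, converges to its fluid value, and $W(\lfloor vt\rfloor)/v\to w(t)$ locally uniformly.

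## IV. Geometric Vacations

Consider first memoryless vacations, which will serve as a benchmark.

> **Theorem 2.** Under (1), if $V$ is geometric with mean $v$, then
> $$\lim_{v\to\infty}\frac{A^{\rm ave}}{v}=\frac1c .$$

*Proof:* Once the initial vacations have ended, the cycles are i.i.d. Take the fluid model with independent unit mean exponential return times and vacations, and let $\tau$ be the first positive zero of $w$. Almost surely, no server returns exactly at $\tau$. By Lemma 3, the scaled length and area of a cycle converge in law to $\tau$ and $\int_0^\tau w$.

The proof of Lemma 2 applies to one cycle, with $2v$ replaced by the first return time. This gives uniform integrability, and the renewal reward theorem yields
$$\frac{W^{\rm ave}}v\to\frac{\mathbb E[\int_0^\tau w(t)\,dt]}{\mathbb E[\tau]}.$$

The work exceeds a level $y$ before $\tau$ exactly when no server returns by time $y/\rho$. This has probability $e^{-cy/\rho}$. Given this event, the remaining vacations are again independent exponentials, and nobody departs until $w$ has fallen back below $y$. The time spent above $y$ therefore has the law of $\tau$. Integrating over $y$,
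$$\mathbb E\Big[\int_0^\tau w(t)\,dt\Big]=\mathbb E[\tau]\int_0^\infty e^{-cy/\rho}dy=\frac\rho c\,\mathbb E[\tau].$$
Lemma 1 completes the proof. ∎

We observe that, at a fixed load, geometric vacations attain the order of the bound in Theorem 1 without any coordination.

## V. Deterministic Vacations

Now consider vacations that are constant or nearly so. With unit vacations, the fluid model has an evenly staggered solution in which $w/\rho$ averages $(1-\rho)/(2(c-\rho))$. This is less than the value $1/c$ of Theorem 2. The queue, however, does not stay near that solution.

> **Theorem 3.** Assume (1), and let $0\le\sigma<1$ satisfy
> $$2(c-1)\sigma<\rho(1+\sigma). \tag{2}$$
> For each $v$, let $V$ have any law supported in $[(1-\sigma)v,(1+\sigma)v]$. Then
> $$\frac{1-\sigma}2\le\liminf_{v\to\infty}\frac{A^{\rm ave}}v\le\limsup_{v\to\infty}\frac{A^{\rm ave}}v\le\frac{1+\sigma}2 .$$
> In particular, if $V\equiv v$, then $A^{\rm ave}/v\to1/2$ for every $c$.

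We first show that an arbitrarily small change of input brings all the servers together.

**Lemma 4.** Let every vacation in the fluid model have length $m>0$. For any first return times and any $\varepsilon>0$, there is an input rate with $\int_0^\infty|r-\rho|\le\varepsilon$ under which all $c$ servers eventually depart together.

*Proof:* Wait until every server has departed once. A *group* is a maximal set of servers whose latest departures coincide. Groups never split, and groups that depart together merge. It suffices to show that, with $q\ge2$ groups, an arbitrarily small change of input causes a merger.

Suppose that none occurs under $r\equiv\rho$. Let $s_n$ be the successive zeros of $w$. Each interval $(s_{n-1},s_n]$ is served by one group, of size $c_n$ say, and the groups take turns cyclically. This group returns at $s_{n-q}+m$, so conservation of work gives
$$c_n(s_n-s_{n-q}-m)=\rho(s_n-s_{n-1}).$$
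Equivalently,
$$s_{n-q}+m=(1-\theta_n)s_n+\theta_ns_{n-1},\qquad \theta_n=\rho/c_n\in[\rho/c,\rho]. \tag{3}$$

Fix a large $N$, and raise $r$ slightly on a subinterval of $(s_{N-1},s_N)$. Suppose there is still no merger. The new zeros $s'_n$ then satisfy (3) for $n>N$, with the same $\theta_n$. Put $u_n=s_n'-s_n$, so that $u_{N-1}=0<u_N$. Let $U_n=(u_n,\dots,u_{n-q+1})^{\mathsf T}$.

By (3), $U_{n-1}=P_nU_n$ for $n>N$, where $P_n$ is a stochastic matrix on $\{0,\dots,q-1\}$. Its positive entries are those of the transitions
$$i\to i+1\ \ (i<q-1),\qquad q-1\to0,\qquad q-1\to1 .$$
These entries are bounded away from zero. The transition graph is strongly connected and has cycles of lengths $q$ and $q-1$, so it is aperiodic. Hence, for some $d$ and $\eta>0$, every product of $d$ consecutive matrices has all entries at least $\eta$. Such a product multiplies the range of a vector, meaning its largest entry minus its smallest, by at most $1-\eta$.

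In both systems, consecutive zeros are at most $m$ apart, since another group remains on a single vacation between them. So every $U_n$ has range at most $qm$. The range of $U_N$ is then at most $(1-\eta)^jqm$ for every $j$. This contradicts $u_{N-1}<u_N$. ∎

*Proof of Theorem 3:* Put $b=1+\sigma$ and $a=1-\sigma-\delta$. By (2), for all small $\delta>0$ we have $a>0$ and
$$(c-1)(b-a)<\rho b. \tag{4}$$
Call a rest epoch *locked* if all times until return lie in $[av,bv]$.

**1. Reaching a locked epoch:** We claim that for each $\varepsilon>0$ there is a $T$ such that, for all large $v$ and from every rest epoch,
$$\mathbf P[\text{a locked epoch occurs within }Tv\text{ slots}]\ge e^{-\varepsilon v}. \tag{5}$$

Otherwise, (5) fails along a sequence of starting states with $v\to\infty$ and $T\to\infty$. Let $m_v$ be a most likely value of $V$. It has probability at least $1/(2v)$. Pass to a subsequence on which $m_v/v\to m$ and the scaled starting states converge. Lemma 4 gives an input $r$, with $\int|r-\rho|\le\varepsilon'$, under which all servers depart together before some time $T_1$.

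Define a law $\mathbf Q$ by making two changes. Slot $t\le T_1v$ has arrival probability $\lambda r(t/v)/\rho$, which is below one since $\lambda\le\rho$. The first $\lceil T_1/(1-\sigma)\rceil+1$ vacations of each server are set to $m_v$. The relative entropy satisfies
$$D(\mathbf Q\|\mathbf P)\le C\varepsilon'v+O(\log v),$$
where $C$ depends only on $\lambda$ and $\rho$.

By the law of large numbers and Lemma 3, with $\mathbf Q$-probability tending to one, all servers depart within $o(v)$ slots of each other before slot $T_1v$. The last of these departures is a locked epoch. Apply the inequality
$$\log\frac1{\mathbf P[E]}\le\frac{D(\mathbf Q\|\mathbf P)+\log2}{\mathbf Q[E]}$$
to the event $E$ that a locked epoch occurs by $T_1v$. For small $\varepsilon'$, this contradicts the failure of (5).

Now make successive trials, each running for $Tv$ slots and then until the next rest epoch. By Lemma 2, each has conditional mean length $O(v)$. Thus the mean time to reach a locked epoch is $O(ve^{\varepsilon v})$, uniformly in the starting state.

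**2. Staying locked:** Start the fluid model with all $x_j\in[a,b]$. For $0<t\le\max_jx_j$, inequality (4) gives
$$w(t)\ge\rho t-(c-1)(t-a)^+>0 .$$
So all servers return strictly before the first positive zero $\tau$ of $w$, and depart together at $\tau$. Conservation of work gives $\rho\tau\ge c(\tau-b)$, that is, $\tau\le cb/(c-\rho)$.

On $[0,\tau]$, the function $w$ is concave and $w(a)=\rho a$, so its mean is at least $\rho a/2$. It also lies below the triangle $\min\{\rho t,(c-\rho)(\tau-t)\}$, whose height is at most $\rho b$. So its mean is at most $\rho b/2$.

Let $T_0=3/(1-\rho)$, which exceeds $\tau$. Call a cycle of the queue *good* if it starts and ends at locked epochs, lasts at most $T_0v$ slots, and the mean of $W/(\rho v)$ over it lies in $[(a-\delta)/2,(b+\delta)/2]$. There is an $\varepsilon_0>0$ such that, for large $v$, a cycle starting at a locked epoch is good whenever
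$$\max_{t\le T_0v}\Big|\sum_{s\le t}Z_s-\rho t\Big|\le\varepsilon_0v,$$
with time counted from that epoch. Indeed, counterexamples with $\varepsilon_0\to0$ and $v\to\infty$ would have a subsequence to which Lemma 3 applies, contradicting the fluid calculation.

By (1) and the Chernoff bound, such a cycle fails to be good with conditional probability at most $e^{-\gamma v}$, for a fixed $\gamma>0$ and all large $v$.

**3. Average age:** Take $\varepsilon=\gamma/2$ in (5). When a cycle from a locked epoch fails, charge it with its own slots and all further slots until the next locked epoch. By Lemma 2 and the Cauchy–Schwarz inequality, the expected charge per locked epoch is at most
$$O(v)\,e^{-\gamma v/2}+e^{-\gamma v}\,O(ve^{\gamma v/2})=o(1).$$

At most one cycle starts in each slot. Hence the long-run expected fraction of slots outside good cycles tends to zero as $v\to\infty$. Since $\mathbb E[W(t)^2]=O(v^2)$, these slots contribute $o(v)$ to $W^{\rm ave}$. All limit points of $W^{\rm ave}/(\rho v)$ therefore lie in $[(a-\delta)/2,(b+\delta)/2]$. Let $\delta\to0$ and apply Lemma 1. ∎

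We observe that, to first order, the extra $c-1$ servers bring no improvement in age. Deterministic vacations beat geometric ones for $c=1$, tie with them for $c=2$, and lose by a factor $c/2$ thereafter.

## VI. Uniform Vacations

Next, let $V$ be uniform on the integers in $[(1-\sigma)v,(1+\sigma)v]$. We ask how large $\sigma$ must be for the extra servers to help.

> **Theorem 4.** Assume (1), and let $0<\sigma\le1/4$.
>
> (i) If $\sigma c\le\rho/2$, then $\liminf_{v\to\infty}A^{\rm ave}/v\ge(1-\sigma)/2$.
>
> (ii) For each $\varepsilon>0$ there is an $M_0$, independent of $c$ and $\sigma$, such that $\sigma c\ge M_0$ implies $\limsup_{v\to\infty}A^{\rm ave}/v\le\varepsilon$.

*Proof:* Part (i) follows from Theorem 3. For (ii), fix $\kappa\in(0,1/4)$ and put
$$T=\min\{c/\kappa,\ \sqrt c/\sigma\}.$$
Take any sequence of fluid models with $\sigma c\to\infty$, first returns $x_j\in[0,2]$, and independent vacations uniform on $[1-\sigma,1+\sigma]$. Then $c\to\infty$ and $T\to\infty$. We will show that
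$$\limsup\ \frac1T\,\mathbb E\Big[\int_0^Tw(t)\,dt\Big]\le7\kappa . \tag{6}$$
Passing to a subsequence, assume $\sigma^2c\to\gamma\in[0,\infty]$. Note that $w\le2$ always.

Let $H(t)$ count the returns in $[0,t]$. In the *free system*, the servers take the same vacations but never stop to work. Let $N(t)$ be its expected number of returns in $[0,t]$. The main estimate, proved in Appendix B, is
$$\sup_{1\le t\le2T}\mathbb E\Big[\int_t^{t+1}|X(y)|\,dy\Big]=o(c),\qquad X(y)\triangleq H(y)-N(y)+\rho y. \tag{7}$$

**1. Many returns empty the queue:** Suppose $2\le a\le T+1$ and
$$N(a+\kappa)-N(a)\ge\kappa'c \tag{8}$$
for a fixed $\kappa'>0$. Averaging $H$ over the two neighboring intervals of length $\kappa$ gives
$$H(a+2\kappa)-H(a-\kappa)\ge\kappa'c-1-\frac1\kappa\int_{a-\kappa}^{a+2\kappa}|X| .$$
By (7), the right side tends to infinity in probability.

If $n\ge2$ servers return with no zero of $w$ in between, a zero follows within time $2/(n-1)$. So, with probability tending to one, $w$ vanishes somewhere in $[a-\kappa,a+3\kappa]$. Since $w'<1$,
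$$\mathbb E[w(t)]\le5\kappa+o(1)\quad\text{for }t\in[a+3\kappa,a+4\kappa], \tag{9}$$
uniformly over such $a$.

**2. The case $\gamma>0$:** Here $\sigma^2t$ is bounded away from zero for $t\ge\kappa T$. The standardized sum of $n$ vacations has a density that does not depend on $\sigma$. By the local central limit theorem, this density converges uniformly to the normal density.

Consider the integers $n$ with $|n-(t-x_j)|\le\max\{1,\sigma\sqrt t\}$. For each of them, the density of a sum of $n$ vacations at $t-x_j$ is at least a fixed positive multiple of $1/(\sigma\sqrt t)$. Summing over $n$ and $j$ gives $N'(t)\ge\kappa''c$ for $t\ge\kappa T$, with $\kappa''>0$ fixed.

Thus the bound in (9) holds throughout $[\kappa T+1,T]$. Using $w\le2$ on the rest of $[0,T]$ gives (6).

**3. The case $\gamma=0$:** Now $T=c/\kappa$ eventually, and $\sigma^2T\to0$. Some arc of length $\kappa/2$ contains at least $\kappa c/2$ of the points $x_j$ modulo one. Enlarge it symmetrically to $[a_0,a_0+\kappa]$, with $a_0\in[0,1)$.

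The jitter that a free server accumulates by time $T$ has variance $O(\sigma^2T)\to0$. So (8) holds with $\kappa'=\kappa/4$ at $a=a_0+n$, for all integers $3\le n\le T$. With $J=[a_0+3\kappa,a_0+4\kappa]+\mathbb Z$, estimate (9) gives
$$\frac1\kappa\,\mathbb E\Big[\int_{J\cap[0,T]}w\Big]\le(5\kappa+o(1))T. \tag{10}$$

It remains to show that $w$ cannot be much larger outside $J$. Choose a 1-periodic $C^1$ function $\varphi$ with $\varphi''=1-\kappa^{-1}\mathbb I_J$ and $|\varphi|,|\varphi'|\le1$. Let $p_j(t)$ equal $t$ if server $j$ is awake, and its next return time otherwise.

The sum $\sum_j\varphi(p_j(t))$ lies in $[-c,c]$. Between departures, it changes at rate $\varphi'(t)k(t)$. At a departure at time $s$ with vacation $\xi$, it jumps by $\varphi(s+\xi-1)-\varphi(s)$. By Taylor's theorem, the conditional mean of this jump is at most $\sigma^2/(2\kappa)$ in absolute value. There are at most $2cT$ departures by time $T$, so
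$$\Big|\mathbb E\Big[\int_0^T\varphi'k\Big]\Big|\le2c+\frac{\sigma^2cT}\kappa=(2\kappa+o(1))T .$$
Since $k=\rho-w'$, integration by parts gives
$$\int_0^T\varphi'k=\int_0^Tw-\frac1\kappa\int_{J\cap[0,T]}w+O(1).$$
Together with (10), this proves (6).

**4. Average age:** By (6), whenever $\sigma c$ is large enough, $\mathbb E[\int_0^Tw]\le8\kappa T$ for all first return times. Fix such $c$ and $\sigma$, and let $v\to\infty$. By Lemmas 2 and 3 and compactness of $[0,2]^c$, the expected sum of $W$ over the $\lceil Tv\rceil$ slots following any rest epoch is at most $(8\kappa T+o(1))v^2$.

Divide time into blocks of $\lceil Tv\rceil$ slots. By Lemma 2, the part of a block before its first rest epoch contributes at most $Cv^2$ in expectation, with $C$ independent of $c$ and $\sigma$. Hence
$$\limsup_{v\to\infty}\frac{W^{\rm ave}}v\le8\kappa+\frac CT .$$
Choose $\kappa$ small and then $M_0$ large, and apply Lemma 1. ∎

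We observe that the critical jitter $\sigma v$ has the order of $v/c$, the spacing between evenly staggered servers. With many servers, this is a small fraction of a vacation.

## VII. Conclusion

We analyzed the average age of the FCFS Ber/G/$c$ queue with long vacations, light-tailed service, and total load below one. Deterministic vacations, which are best for one server, lock several servers together and leave the age at $v/2$ to first order. Geometric vacations achieve $v/c$. Uniform jitter reduces the age to a vanishing fraction of $v$ once it is much larger than $v/c$. We have not treated loads $\rho\ge1$, and we do not know whether jitter of order $v/c$ already gives age of order $v/c$.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[2] C. Kam, S. Kompella, and A. Ephremides, "Effect of message transmission diversity on status age," *IEEE ISIT*, 2014.

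[3] R. D. Yates, "Status updates through networks of parallel servers," *IEEE ISIT*, 2018.

[4] N. Akar and S. Ulukus, "Distribution of age of information in the Erlang loss system," arXiv:2609.39667.

[5] R. Talak, S. Karaman, and E. Modiano, "Can determinacy minimize age of information?" arXiv:1810.04371.

[6] A. Maatouk, M. Assaad, and A. Ephremides, "The age of updates in a simple relay network," arXiv:1805.11720.

[7] V. Tripathi, R. Talak, and E. Modiano, "Age of information for discrete time queues," arXiv:1901.10463.

[8] J. Xu, I-H. Hou, and N. Gautam, "Age of information for single buffer systems with vacation server," arXiv:2004.11847.

[9] M. S. Kumar, A. Dadlani, M. Moradian, B. Maham, and T. A. Tsiftsis, "Age of information in multi-source updating systems: An M/G/1 vacation queueing model," *IEEE ICC*, 2023.

[10] Y. Levy and U. Yechiali, "An M/M/s queue with servers' vacations," *INFOR*, vol. 14, 1976.

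[11] N. Tian and Z. G. Zhang, *Vacation Queueing Models: Theory and Applications*. Springer, 2006.

[12] G. F. Newell and R. B. Potts, "Maintaining a bus schedule," *Australian Road Research Board Conference*, 1964.

[13] R. J. T. Morris and Y. T. Wang, "Some results for multi-queue systems with multiple cyclic servers," *Performance of Computer-Communication Systems*, 1984.

[14] S. Floyd and V. Jacobson, "The synchronization of periodic routing messages," *IEEE/ACM Trans. Networking*, vol. 2, 1994.

[15] R. E. Mirollo and S. H. Strogatz, "Synchronization of pulse-coupled biological oscillators," *SIAM J. Appl. Math.*, vol. 50, 1990.

[16] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

## Appendix

### A. Proofs of Lemmas 1–3

*Lemma 1.* Let $g(t)$ be the generation slot of the newest packet to enter service by slot $t$, or zero if there is none. Put $Y(t)=t-g(t)$, so that $Y(t)\le A(t)$.

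For each slot $u$ with $t-A(t)<u\le g(t)$, the first packet generated at or after $u$ is in service in slot $t$. That packet's service time has mean $\mathbb E[S]$. Therefore
$$0\le\sum_{t\le n}\mathbb E[A(t)-Y(t)]\le n\,\mathbb E[S].$$

By FCFS, $W(t)$ equals $\sum_{g(t)<s\le t}Z_s$ plus the remaining work in service. The latter, summed over $t\le n$, has mean at most $n\,\mathbb E[S^2]$. Finally,
$$\Big|\sum_{g(t)<s\le t}Z_s-\rho Y(t)\Big|\le\delta Y(t)+\max_{0\le j\le t}\Big(\Big|\sum_{t-j<s\le t}(Z_s-\rho)\Big|-\delta j\Big).$$
By the Chernoff bound, the mean of the maximum is bounded uniformly in $t$. Averaging over $t$ gives the result. ∎

*Lemma 2.* A cycle contains at most $2v$ slots with $K=0$. Summing the recursion for $W$ from the last rest epoch, and then from $t$, gives
$$W(t)\le2v+\max_{0\le u\le t}\sum_{u<i\le t}(Z_i-1),$$
$$0\le W(s)\le W(t)+2v+\sum_{t<i\le s}(Z_i-1),\qquad t<s<\tau .$$
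The increments $Z_i-1$ have negative mean and an exponential moment. So the maximum of their walk has all moments. The time for the walk to fall below $-y$ has $p$th moment $O(y^p)$ for $y\ge1$. The walk after $t$ is independent of $W(t)$, and both bounds follow. ∎

*Lemma 3.* Pass to a subsequence on which all scaled departure times converge in $[0,\infty]$. The scaled return times then converge too. So $K(\lfloor vt\rfloor)$ converges almost everywhere to the number $k(t)$ of limiting awake intervals containing $t$. The scaled work converges locally uniformly to $w(t)=\int_0^t(r-k)\ge0$.

The limiting cumulative input is continuous, so the largest service time in any bounded scaled interval is $o(v)$. At a departure the line is empty, and at most $c$ packets are present. Hence $w$ vanishes at each finite limiting departure time.

Conversely, let $[a,b)$ be a limiting awake interval. Then $w$ has no zero in it, since $w'=r-k<0$ there would make $w$ negative. Thus $b$ is the first zero of $w$ at or after $a$. This is the fluid rule, which determines the path by induction over returns and departures. All subsequences therefore have the same limit. ∎

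### B. Proof of Estimate (7) in Theorem 4

Let $\tilde H(t)$ count returns in the free system, so that $H\le\tilde H$ and $\mathbb E[\tilde H]=N$. Let $d_j(t)$ be the time that server $j$ is awake in $[0,t]$. Conservation of work gives
$$\sum_jd_j(t)=\rho t-w(t). \tag{11}$$

Suppose first that $\sigma^2c\to\infty$, so that $T=o(c)$. Up to time $t+1$, server $j$ lags its free copy by at most $d_j(t+1)$. A server returns at most twice in a unit interval. Hence
$$\int_t^{t+1}(\tilde H-H)\le2\sum_jd_j(t+1)=O(T).$$
Also, $\tilde H(y)$ is a sum of $c$ independent renewal counts, each with variance $O(1+y)$. So $\mathbb E|\tilde H(y)-N(y)|=O(\sqrt{cT})$ for $y\le2T+1$. This proves (7) in this case.

From now on, let $\sigma^2c$ be bounded. Put $M=\sigma c$ and $\theta=M^{-3/2}$. Then $\sigma\to0$, $\theta\to0$, and $1/\theta=O(c^{3/4})$. Fix $\beta\in(0,1/2)$ and $\delta\in(0,\rho)$. The inequalities below hold far enough along the sequence.

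**1. A barrier:** Let $F$ and $f$ be the distribution function and density of a vacation. For $t\ge2$, we have the renewal equation $N(t)=c+(f*N)(t)$. Define
$$N_\beta(t)=\frac1\beta\int_0^\beta N(t+y)\,dy,$$
$$B(t)=(1-\beta)N_\beta(t)+(\beta c-\rho+2\delta)t+6\beta c .$$
A server returns at most once in an interval of length $\beta$. It follows that
$$\frac{\beta c}2\le B'\le\frac{2c}\beta,\qquad B(t)=c-\rho+2\delta+(f*B)(t)\quad(t\ge2). \tag{12}$$

Let $\Delta=H-B$. We claim that
$$\mathbb E[e^{\theta\Delta(t)}]\le1\quad\text{for all }t\ge0. \tag{13}$$
For $t\le2$, we have $N_\beta(t)\le4c$, so $B(t)\ge N(t)+2\beta c$. Also, $\tilde H(t)$ is a sum of $c$ independent variables in $[0,3]$. Hoeffding's lemma gives
$$\log\mathbb E[e^{\theta H(t)}]\le\theta N(t)+\tfrac98\theta^2c\le\theta B(t),$$
which proves (13) on $[0,2]$.

**2. One vacation ahead:** Fix $t\ge2$, and let $I=[t-1-\sigma,t-1+\sigma]$. Vacations started before $I$ have ended by $t$, and those started after $I$ have not. Since $\sigma\le1/4$, no vacation started in $I$ can end in $I$. Given the departures and returns up to the end of $I$, the lengths of these vacations are therefore independent with law $F$.

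Define the distribution function
$$F_\theta=\theta^{-1}\log\big(1+(e^\theta-1)F\big).$$
Its density $f_\theta$ satisfies $e^{-\theta}f\le f_\theta\le e^\theta f$. Write $\langle g\rangle=\int f_\theta(y)g(t-y)\,dy$, which is a weighted average of $g$ over $I$.

The initial vacations contribute $c$ returns. A departure at time $s$ contributes the factor $e^{\theta F_\theta(t-s)}$ to the conditional mean of $e^{\theta H(t)}$. The number of departures by time $s$ is $H(s)-k(s)$. Thus
$$\mathbb E[e^{\theta H(t)}]=\mathbb E\big[e^{\theta(c+\langle H\rangle-\langle k\rangle)}\big].$$
By (12), $|\langle B\rangle-(f*B)(t)|\le8\theta M/\beta\le\delta$. Consequently,
$$\mathbb E[e^{\theta\Delta(t)}]\le\mathbb E\big[e^{\theta(\langle\Delta\rangle+\rho-\delta-\langle k\rangle)}\big]. \tag{14}$$

**3. The maximum principle:** We show that, on every path,
$$e^{\theta(\langle\Delta\rangle+\rho-\delta-\langle k\rangle)}\le\langle e^{\theta\Delta}\rangle . \tag{15}$$
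If $\langle k\rangle\ge\rho-\delta$, this follows from Jensen's inequality.

Otherwise, the unweighted mean of $k$ over $I$ is at most $e^\theta(\rho-\delta)\le\rho-\delta/2$. So $w$ rises by at least $\delta\sigma$ over $I$. Consider the last period with $k=0$ that meets $I$. It either covers the start of $I$, or begins inside $I$ with $w=0$. After it, $w$ decreases. Its intersection with $I$ therefore has length at least $\delta\sigma$.

No server returns in the interior of this intersection. By (12), $\Delta$ decreases there at rate at least $\beta c/2$. The first and last thirds of the intersection each have weight at least $\delta/7$ in $\langle\cdot\rangle$, and the values of $\Delta$ on them differ by at least $\beta\delta M/6$. Hence, throughout one of these thirds,
$$\theta\,|\Delta-\langle\Delta\rangle|\ge z\triangleq\frac{\beta\delta}{12\sqrt M}.$$
The function $e^x-1-x$ is nonnegative, and is at least $z^2/3$ for $|x|\ge z$. Therefore
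$$\langle e^{\theta\Delta}\rangle\ge e^{\theta\langle\Delta\rangle}\Big(1+\frac{\delta z^2}{21}\Big)\ge e^{\theta(\langle\Delta\rangle+1)}.$$
The last step holds because $z^2$ has order $M^{-1}$, while $\theta=M^{-3/2}$. This proves (15).

By (14) and (15), $\mathbb E[e^{\theta\Delta(t)}]$ is at most an average of its values at times no later than $t-3/4$. Induction gives (13).

**4. The two-sided bound:** By (13), $\mathbb E[\Delta(t)^+]\le1/\theta=o(c)$. Moreover,
$$X(t)=\Delta(t)+(N_\beta-N)(t)-\beta\big(N_\beta(t)-ct\big)+2\delta t+6\beta c .$$
The integral of $N_\beta-N$ over a unit interval is $O(\beta c)$. Wald's identity gives $N_\beta(t)-ct=O(c)$. Since $T\le c/\kappa$, and $\beta$ and $\delta$ are arbitrary,
$$\sup_{1\le t\le2T}\mathbb E\Big[\int_t^{t+1}X^+\Big]=o(c). \tag{16}$$

Suppose that server $j$ has started $n$ vacations by time $t\ge1$, with lengths $\xi_1,\dots,\xi_n$. With $p_j$ as in Section VI,
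$$p_j(t)=x_j+\sum_{i\le n}\xi_i+d_j(t).$$
Whether or not the server is awake at $t$, the integral of its return count over $[t,t+1]$ is $n+t+1-p_j(t)+O(\sigma)$. This equals
$$t+1-x_j-\sum_{i\le n}(\xi_i-1)-d_j(t)+O(\sigma).$$
The sum has mean zero by Wald's identity. The same formula holds in the free system with $d_j=0$. Summing over $j$ and using (11),
$$\mathbb E\Big[\int_t^{t+1}X\Big]=O(1+\sigma c)=o(c).$$
Since $|X|=2X^+-X$, this and (16) prove (7). ∎
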